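# What a thermalized initial condition is worth: the optimal energy of stable algorithms in the spherical mixed $p$-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Folena, Franz and Ricci-Tersenghi observed numerically that, in the spherical mixed $p$-spin model, gradient descent goes below the threshold energy if it starts from equilibrium slightly above the mode-coupling temperature $T_{\rm MCT}$. This raises the question of how much any algorithm can gain from such a start.

We answer it for stable algorithms (those Lipschitz in the couplings), for finite mixtures of degrees at least three, and for every preparation temperature $T$ above the Kauzmann temperature $T_K$. The optimal mean energy is the minimum of an explicit potential. It equals the optimum from a random start exactly when $T\ge T_*$, where $T_K<T_*\le T_{\rm MCT}$, with equality only in pure models. In some mixtures $T_{\rm MCT}/T_*$ is arbitrarily large. The optimum is unchanged if the algorithm receives $o((N/\log N)^{p_0-1})$ independent equilibrium configurations, where $p_0$ is the lowest degree, and processes them without restriction. For pure models this exponent is optimal.

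## I. Introduction

A glass reaches deeper minima when it is equilibrated before being quenched, and an optimization algorithm often does better from a well-chosen starting point. Such a gain can have two origins. The initial condition may give access to energies that are otherwise out of reach, or it may only compensate for a poor algorithm. In the spherical $p$-spin model the two can be separated exactly.

The current picture is the following.

(1) In the pure model, the Cugliandolo–Kurchan solution [2] predicts relaxation to a threshold energy $E_{th}$. Sellke proved this for Langevin dynamics in the low-temperature limit [12]. His proof that the energy stays above $E_{th}$ assumes a start independent of the disorder.

(2) In mixed models, Folena, Franz and Ricci-Tersenghi [1] found numerically that a quench from just above $T_{\rm MCT}$ goes below $E_{th}$ and appears to remember its initial condition. Below a lower temperature $T_{SF}$, their data agree with the state-following solution [3, 4]. The dynamical equations with a Gibbs initial condition have since been derived rigorously [7]. Their long-time behavior is still debated, even from a random start [5, 6].

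(3) Without an equilibrium configuration, the best energy of stable algorithms is known. For a model with covariance $f$ it is $E_{alg}=-\int_0^1\sqrt{f''}$. The algorithms are due to Subag [8] and to El Alaoui, Montanari and Sellke [9], and the matching bound to Huang and Sellke [10, 11].

The bound in (3) does not apply to the protocol in (2), because an equilibrium configuration carries information about the couplings. Nor can one simply let the algorithm generate that configuration. In pure models, for instance, the guarantee for the sampler of [13] ends strictly above $T_{\rm MCT}$.

We determine what this information is worth, for stable algorithms and mixtures of degrees $3\le p_0\le p\le P$.

(A) For $T>T_K$ we compute the optimal energy $E_{opt}(T)$, and also the optimum at any prescribed nonnegative overlap with the initial condition.

(B) The initial condition improves on $E_{alg}$ only below a temperature $T_*$. In every non-pure model, $T_*$ lies strictly between $T_K$ and $T_{\rm MCT}$.

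(C) For $T>T_K$, almost $N^{p_0-1}$ equilibrium configurations are worth exactly as much as one. Many more than $N^{P-1}$ suffice to reach the ground state.

For the (3+4)-spin model of [1], it follows that no stable algorithm started above $T_{\rm MCT}$ goes below $-1.6995\ldots$, whereas $E_{th}=-1.6904\ldots$

Section II defines the model and the algorithms. Section III gives the optimal energy, Section IV locates $T_*$, and Section V treats many initial conditions. Section VI discusses the results. Appendices A–C prove the lower bounds, and Appendices D and E the matching upper bounds.

## II. Model definition

Let $f(u)=\sum_{p=p_0}^P a_pu^p$, with $p_0\ge3$, $a_p\ge0$ and $a_{p_0},a_P>0$. The model is *pure* if $p_0=P$. Our running example is the (3+4)-spin model, $f(u)=(u^3+u^4)/2$.

Write $\mathbb S$ and $\mathbb B$ for the sphere and the ball of radius $\sqrt N$ in $\mathbb R^N$, and $q(x,y)=x\cdot y/N$. The Hamiltonian is $H_J=-G_J$, where

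$$
G_J(x)=\sum_p\frac{\sqrt{a_p}}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}J^{(p)}_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}=J\cdot\phi(x).
$$

Here $J\in\mathbb R^D$ is a standard Gaussian vector, and $\phi(x)\cdot\phi(y)=Nf(q(x,y))$.

The Gibbs measure at $T=1/\beta$ is $e^{\beta G_J(\sigma)}d\sigma/Z(J)$, where $d\sigma$ is the uniform probability on $\mathbb S$. Its averages are written $\langle\cdot\rangle$. The mode-coupling and Kauzmann temperatures are given by

$$
\beta_{\rm MCT}^2=\min_{0<u<1}\frac{u}{(1-u)f'(u)},\qquad
\beta_K^2=\min_{0<u<1}\frac{-u-\log(1-u)}{f(u)}. \tag{1}
$$

Constants $C,c>0$ never depend on $N$. Let $\kappa(J)$ be the largest injective norm of the tensors $J^{(p)}/\sqrt N$. Then $\|\nabla^jG_J\|_{op}\le C\kappa N^{1-j/2}$ on $\mathbb B$ for $0\le j\le3$. It is standard that $\kappa$ has bounded moments, and that for large $C_0$ the closed convex set $\mathcal K=\{\kappa\le C_0\}$ has probability at least $1-e^{-cN}$.

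Given $J$, let $Y=(\sigma^1,\dots,\sigma^k)$ be independent Gibbs samples.

**Definition.** A *stable algorithm* is a sequence of measurable maps $x(J;Y)\in\mathbb B$ such that, for some $L$ independent of $N$,

$$|x(J;Y)-x(J';Y)|\le L|J-J'|\qquad\text{for all }J,J',Y.$$

Its energy is $e_N=\mathbb E\,H_J(x(J;Y))/N$.

This is the class of [10, 11], with an additional input $Y$ on which the dependence is arbitrary. Independent randomness can be included by conditioning on it.

The class contains the quench of [1],

$$\dot x=\nabla G_J(x)-\frac{x\cdot\nabla G_J(x)}{N}\,x,\qquad x(0)=\sigma^1,$$

stopped at any fixed time $t$. Indeed, for $J\in\mathcal K$ the right side is $C$-Lipschitz in $(x,J)$, so Gronwall's lemma gives $L\le Ce^{Ct}$. For $J\notin\mathcal K$, replace $J$ by its nearest point in $\mathcal K$. This changes $e_N$ by $o(1)$. For the Lipschitz property of Langevin dynamics on bounded times, see [10, Sec. 8].

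## III. The optimal energy

The function $r\mapsto r-f'(r)/f''(r)$ has derivative $f'f'''/f''^2>0$. On $[0,1]$ it therefore increases from $0$ to $q_{SF}^2:=1-f'(1)/f''(1)$. Define $r=r(q)$ by

$$r-\frac{f'(r)}{f''(r)}=q^2\quad(0\le q\le q_{SF}),\qquad r=1\quad(q_{SF}\le q\le1),$$

and set

$$
A(q)=\sqrt{(r-q^2)f'(r)}+\int_r^1\sqrt{f''(u)}\,du,\qquad
\chi(q)=\sqrt{\frac{r-q^2}{f'(r)}}. \tag{2}
$$

Thus $A(0)=-E_{alg}$ and $A(1)=0$. For $0<q\le q_{SF}$ we have $\chi=f''(r)^{-1/2}$, so $\chi$ is decreasing on $(0,1)$.

If $r$ is treated as a free variable in the formula for $A$, the derivative in $r$ is

$$
\frac{f'(r)+(r-q^2)f''(r)}{2\sqrt{(r-q^2)f'(r)}}-\sqrt{f''(r)}\ \ge 0. \tag{3}
$$

It vanishes at $r(q)$ when $q\le q_{SF}$. Hence

$$A'(q)=-q/\chi(q)\qquad(0<q<1), \tag{4}$$

and $A$ is decreasing and strictly concave. Finally define

$$V_T(q)=-\beta f(q)-A(q),\qquad E_{opt}(T)=\min_{0\le q\le1}V_T(q).$$

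**Theorem 1.** *Let $T>T_K$ and $k=1$.*

*(a) Every stable algorithm has $\liminf e_N\ge E_{opt}(T)$. If $q(x,\sigma^1)\to q\in[0,1]$ in probability, then $\liminf e_N\ge V_T(q)$.*

*(b) For every $q\in[0,1]$ and $\varepsilon>0$, some stable algorithm has $|q(x,\sigma^1)-q|\le\varepsilon$ with probability tending to one, and $\limsup e_N\le V_T(q)+\varepsilon$.*

The function $V_T$ is an algorithmic counterpart of the Franz–Parisi potential [15]. The term $\beta f(q)$ is inherited from the initial condition. The term $A(q)$ is what can still be extracted from the rest of the disorder at overlap $q$.

For $q>q_{SF}$, the stationarity conditions of $V_T$ are $1-q^2=\chi^2f'(1)$ and $q=\beta\chi f'(q)$. These are the state-following equations of [1]. So whenever the minimum lies in this range, the state-following energy is optimal among all stable algorithms.

## IV. Differences between mixed and pure models

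Define

$$\frac1{T_*}=\beta_*=\inf_{0<q\le1}\frac{A(0)-A(q)}{f(q)}. \tag{5}$$

By definition, $E_{opt}(T)=E_{alg}$ for $T\ge T_*$, and $E_{opt}(T)<E_{alg}$ for $T<T_*$.

**Theorem 2.** *The potential $V_T$ is nondecreasing on $[0,1]$ if and only if $T\ge T_{\rm MCT}$. Moreover*

$$T_K<T_*\le T_{\rm MCT},$$

*and $T_*=T_{\rm MCT}$ if and only if the model is pure.*

*Proof.* Put $b(q)=-A'(q)/f'(q)$, so that $V_T'=(b-\beta)f'$. The ratio in (5) is the average of $b$ over $[0,q]$ with weight $f'$.

*Monotonicity.* Let $r=r(q)$ and $u=q^2/r\in(0,1)$. The Cauchy–Schwarz inequality gives $f'(q)^2\le f'(r)f'(u)$. By (4),

$$
b(q)^2=\frac{u}{1-u}\,\frac{f'(r)}{f'(q)^2}\ \ge\ \frac{u}{(1-u)f'(u)}\ \ge\ \beta_{\rm MCT}^2. \tag{6}
$$

A minimizer $v$ of the first ratio in (1) satisfies $f'(v)/f''(v)=v(1-v)$. Hence $r(v)=v$ and $b(v)=\beta_{\rm MCT}$. So $\min b=\beta_{\rm MCT}$, which proves the first assertion and $\beta_*\ge\beta_{\rm MCT}$.

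*The case of equality.* Let $u_0=(p_0-2)/(p_0-1)$. In a pure model $u=u_0$ for all $q\le q_{SF}$, and both inequalities in (6) are equalities. Thus $\beta_*=\beta_{\rm MCT}$.

If the model is not pure, equality in Cauchy–Schwarz forces $u=r=q$. Equality throughout (6) then requires $q$ to be one of the finitely many minimizers in (1). So the ratio in (5), which is continuous on $(0,1]$, exceeds $\beta_{\rm MCT}$ at every point. As $q\to0$ we have $u\to u_0$ and

$$b(q)^2\to\frac{u_0}{(1-u_0)\,p_0a_{p_0}u_0^{p_0-1}}>\frac{u_0}{(1-u_0)f'(u_0)}\ge\beta_{\rm MCT}^2.$$

Hence $\beta_*>\beta_{\rm MCT}$.

*Comparison with $T_K$.* Let $\beta=\beta_K$, and let $v$ minimize the second ratio in (1). The function $\beta^2f(u)+u+\log(1-u)$ attains its maximum value $0$ at $v$. Therefore

$$\beta^2f(v)+v=-\log(1-v),\qquad \beta^2f'(v)=\frac v{1-v},\qquad \beta^2f''(v)\le\frac1{(1-v)^2}.$$

The last two relations give $v-f'(v)/f''(v)\le v^2$, so $r(v)\ge v$. By (3),

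$$A(v)\ge\sqrt{v(1-v)f'(v)}+\int_v^1\sqrt{f''}=\frac v\beta+\int_v^1\sqrt{f''}.$$

By the arithmetic–geometric mean inequality, which is strict here because $f''(0)=0$,

$$\int_0^v\sqrt{f''}<\frac12\int_0^v\Big[\beta(1-u)f''(u)+\frac1{\beta(1-u)}\Big]du=\beta f(v)+\frac v\beta .$$

Thus $A(0)-A(v)<\beta_Kf(v)$, and $\beta_*<\beta_K$. ∎

Evaluating the formulas numerically gives the following values.

| $f(u)$ | $T_K$ | $T_{SF}$ | $T_*$ | $T_{\rm MCT}$ | $E_{th}$ | $E_{alg}$ |
|---|---|---|---|---|---|---|
| $u^3/2$ | 0.586 | 0.6124 | 0.6124 | 0.6124 | −1.15470 | −1.15470 |
| $(u^3+u^4)/2$ | 0.762 | 0.7983 | 0.7987 | 0.8052 | −1.69048 | −1.69952 |

The same evaluation shows that, in the (3+4)-spin model, the optimal overlap jumps from $0$ to about $0.77$ at $T_*$. It also shows that for $T_K<T\le T_{SF}$ the minimum of $V_T$ is the state-following solution, with $E_{opt}(T_{SF})=-1.69981$. This is the solution that gradient descent is reported to reach in [1], so in that range the reported energies cannot be improved.

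The interval $(T_*,T_{\rm MCT})$ is narrow in this model. In others it covers almost the whole range between $T_K$ and $T_{\rm MCT}$.

**Example.** Let $g(u)=\sum_{p=3}^Pu^p/p$, $\ell=g(1)$ and $f(u)=g(u)+\sqrt\ell\,u^P$. As $P\to\infty$,

$$T_K\to1,\qquad T_*\to1,\qquad T_{\rm MCT}\to\infty.$$

*Proof.* Taking $u=1-1/P$ in (1) gives $T_{\rm MCT}^2\ge\sqrt\ell/e$ and $T_K^2\ge(\ell-1)/\log P\to1$.

Next let $r=r(q)$ be defined from $f$, and let $u=q^2/r$. Since $g'(u)\le u/(1-u)$,

$$g'(q)^2\le g'(r)g'(u)\le f'(r)\frac{q^2}{r-q^2}=A'(q)^2.$$

So $A(0)-A(q)\ge g(q)$. Also $g(q)\ge\ell q^P$, so $f\le(1+\ell^{-1/2})g$. Hence $T_*\le1+\ell^{-1/2}$, and $T_K<T_*$ completes the proof. ∎

## V. Extension to many initial conditions

An algorithm might be given a whole population of equilibrium configurations. It could then build its starting point from them, by a spectral method or even by exhaustive search. This brings no gain until the population is very large.

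**Theorem 3.**

*(a) Let $T>T_K$ and $1\le k=o\big((N/\log N)^{p_0-1}\big)$. Every stable algorithm has $\liminf e_N\ge E_{opt}(T)$.*

*(b) Let $0<T<\infty$ and $k/N^{P-1}\to\infty$. There is a function of $Y$ alone, hence a stable algorithm, with $e_N=\mathbb E\min_{\mathbb S}H_J/N+o(1)$.*

No bound on the running time is claimed in (b). In a pure model, Theorems 1 and 2 show that the ground state lies strictly below $E_{alg}$. The exponent $p_0-1$ in (a) therefore cannot be raised for pure models.

For one configuration, the lower bound could also be deduced from [11] by planting. For many configurations we work instead with the exact conditional law of $J$ given $Y$. This law is not Gaussian, but it is strongly log-concave. Appendix A extends the Huang–Sellke bound to such disorder, which controls the fluctuation of $J$ around its conditional mean. Appendices B and C show that the conditional mean contributes at most $\beta f(q)$.

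## VI. Discussion and perspectives

The sub-threshold energies found in [1] above $T_{\rm MCT}$ are an improvement on gradient descent from a random start. They are not an improvement on what stable algorithms can do without an initial condition.

Memory is in fact a cost in this regime. For $T>T_*$ we have $V_T(q)>E_{alg}$ for every $q>0$. A stable algorithm that keeps a positive overlap with its initial condition is then strictly suboptimal.

In pure models $E_{alg}=E_{th}$. Theorems 1 and 2 therefore confirm that a quench from any $T\ge T_{\rm MCT}$ stays above threshold at all fixed times.

Our bounds take $N\to\infty$ before $t\to\infty$, as in [1]. They do not identify the limiting energy of gradient descent, and they do not establish an onset temperature. The optimum below $T_K$ also remains open, as does the range of $k$ between $N^{p_0-1}$ and $N^{P-1}$ in mixed models.

## Appendix A: Stable algorithms on contracted Gaussian disorder

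**Proposition.** *Let $\xi$ be a standard Gaussian vector of any finite dimension. Let $\Theta$ be a $1$-Lipschitz map into $\mathbb R^D$ with $\mathbb E\,\Theta(\xi)=0$, and let $X$ be an $L$-Lipschitz map into $\mathbb B$. Put $q=|\mathbb EX(\xi)|/\sqrt N$. Then*

$$\mathbb E\,G_{\Theta(\xi)}(X(\xi))/N\le A(q)+o(1),$$

*where the error depends only on $N$, $f$ and $L$.*

For $\Theta$ the identity, this is a form of the bound of [10, 11]. Our proof replaces their branching construction by Itô's formula, in the spirit of the control problem of [9]. Step 2 is a martingale version of Hargé's convex comparison [17], and Step 3 follows Subag [8].

*Step 1: martingales.* Write $\xi=B_1$ for a Brownian motion $B$. Let $J_t$ and $m_t$ be the conditional expectations of $\Theta(B_1)$ and $X(B_1)$ given the path up to time $t$. By the Clark–Ocone formula,

$$dJ_t=\Gamma_t\,dB_t,\qquad dm_t=\Psi_t\,dB_t,\qquad \|\Gamma_t\|_{op}\le1,\quad\|\Psi_t\|_{op}\le L.$$

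Put $M_t=(\Psi_t\Psi_t^\top)^{1/2}$ and $\rho_t=|m_t|^2/N$. The drift of $G_{J_t}(m_t)=J_t\cdot\phi(m_t)$ is

$$\operatorname{Tr}\big(\Gamma_t^\top D\phi(m_t)\Psi_t\big)+\tfrac12\operatorname{Tr}\big(\nabla^2G_{J_t}(m_t)M_t^2\big).$$

We have $D\phi^\top D\phi=f'(\rho_t)I+f''(\rho_t)m_tm_t^\top/N$. The first term is at most the nuclear norm of $D\phi\,\Psi_t$, hence at most $\sqrt{f'(\rho_t)}\operatorname{Tr}M_t+CL$.

*Step 2: return to Gaussian couplings.* With $B'$ an independent Brownian motion, set

$$W_t=J_t+\int_0^t(I-\Gamma\Gamma^\top)^{1/2}dB'.$$

By Lévy's characterization, $W$ is a standard Brownian motion in $\mathbb R^D$. Also $\mathbb E[W_t\mid B]=J_t$. The Hessian is linear in the couplings, and $(m_t,M_t)$ depends only on $B$. So we may replace $\nabla^2G_{J_t}$ by $\nabla^2G_{W_t}$ in the expected drift.

*Step 3: the Hessian spectrum.* Let $W$ be standard Gaussian. Let $d(m)$ be the Wasserstein-1 distance between the empirical spectral law of $\nabla^2G_W(m)$ and the semicircle law of variance $f''(|m|^2/N)$. We claim that

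$$\mathbb E\sup_{m\in\mathbb B}d(m)\to0. \tag{7}$$

At fixed $m$, the Hessian is a GOE matrix of that variance on $m^\perp$, plus a term of rank at most two and norm $O(\kappa)$. So $\mathbb E\,d(m)\to0$ uniformly in $m$. By the Hoffman–Wielandt inequality, $d(m)$ is $(C/N)$-Lipschitz in $W$. Deviations of size $\varepsilon$ therefore have probability at most $2e^{-c\varepsilon^2N^2}$. A union bound over an $\varepsilon\sqrt N$-net of $\mathbb B$, together with the bound on $\nabla^3G$, proves (7).

*Step 4: a comparison function.* Fix $q_0\in(0,1)$ and define

$$s(u)=\min\{\chi(q_0),f''(u)^{-1/2}\},\qquad \Lambda(t,\rho)=\frac12\int_0^\rho\Big[\frac1{s(u)}+t\,s(u)f''(u)\Big]du.$$

At time $t$, abbreviate $s=s(\rho_t)$, $v=tf''(\rho_t)$ and $z=1/s+vs$. Since $vs^2\le1$, the semicircle law $\nu_v$ of variance $v$ is supported in $(-\infty,z]$ and satisfies $\int\nu_v(d\lambda)/(z-\lambda)=s$. The function

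$$\psi(\lambda)=\max_{0\le\mu\le L}\Big[\sqrt{f'(\rho_t)}\,\mu-\tfrac12(z-\lambda)\mu^2\Big]$$

is $(L^2/2)$-Lipschitz. For $\lambda<z$ it is at most $f'(\rho_t)/(2(z-\lambda))$.

Let $\lambda_i$ be the eigenvalues of $\nabla^2G_{W_t}(m_t)$. Von Neumann's trace inequality and (7) give

$$
\sqrt{f'(\rho_t)}\operatorname{Tr}M_t+\tfrac12\operatorname{Tr}\big(\nabla^2G_{W_t}M_t^2\big)-\tfrac z2\operatorname{Tr}M_t^2\le\sum_i\psi(\lambda_i)\le\tfrac N2sf'(\rho_t)+o(N),
$$

where the error is $o(N)$ in mean, uniformly in $t$.

Now $\partial_\rho\Lambda=z/2$. Since $s(\cdot)$ is nonincreasing, $\partial_t\Lambda\ge sf'(\rho_t)/2$. The process $\rho_t$ has drift $\operatorname{Tr}M_t^2/N$, and its quadratic variation grows at rate at most $4L^2/N$. As $\partial_\rho\Lambda$ is Lipschitz and piecewise smooth in $\rho$, Itô's formula applies to $\Lambda(t,\rho_t)$, with a second-order term $O(L^2/N)$.

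Consequently $G_{J_t}(m_t)/N-\Lambda(t,\rho_t)$ has expected drift at most $o(1)$. Using $J_0=0$, $\rho_0=q^2$, $\rho_1\le1$ and $s\le\chi(q_0)$, we obtain

$$\frac{\mathbb E\,G_{J_1}(m_1)}N\le\Lambda(1,1)-\frac{q^2}{2\chi(q_0)}+o(1)=A(q_0)+\frac{q_0^2-q^2}{2\chi(q_0)}+o(1).$$

The equality holds because $s=\chi(q_0)$ on $[0,r(q_0)]$ and $s=f''^{-1/2}$ beyond.

Finally, take $q_0$ to be the point nearest to $q$ in a fine finite grid of $[\eta,1-\eta]$. The right side is then at most $A(q)+o(1)$ plus an error that tends to zero, uniformly in $q$, as first the mesh and then $\eta$ tend to zero. ∎

## Appendix B: Geometry of many equilibrium configurations

**Lemma 1.** *Let $T>T_K$. There are $C,c>0$ such that the following hold for large $N$, with $\delta=C\sqrt{\log N/N}$ and $n=\lfloor cN/\log N\rfloor$.*

*(i) $\mathbb P(Z<\mathbb EZ/N)\le Ce^{-c\log^2N}$.*

*(ii) Draw $N^{p_0}$ Gibbs samples. With probability $1-O(N^{-p_0})$, all their pairwise overlaps are at most $\delta$ in absolute value, and the overlap matrix of any $n$ or fewer of them has operator norm at most $2$.*

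*Proof.* Put $w(\sigma)=e^{\beta G_J(\sigma)}/\mathbb EZ$. Fix $\varepsilon\in(0,1)$ with $\beta^2f(\varepsilon)\le\varepsilon^2/8$. Call $\sigma$ *isolated* if $\int_{|q(\sigma,\tau)|>\varepsilon}w(\tau)\,d\tau\le e^{-cN}$.

We use the following result of Huang and Sellke [14, Definition 5 and Proposition 3.1]. Suppose that $\beta^2f(u)+u+\log(1-u)<0$ on $(0,1)$, which is our condition $T>T_K$. Then, for small $c$,

$$\mathbb E\int w(\sigma)\mathbf 1\{\sigma\text{ not isolated}\}\,d\sigma\le e^{-cN}. \tag{8}$$

Since $\mathbb E\,w(\sigma)w(\tau)=e^{N\beta^2f(q)}$ with $q=q(\sigma,\tau)$, we also have

$$\mathbb E\iint_{|q|\le\varepsilon}w(\sigma)w(\tau)e^{Nq^2/8}d\sigma d\tau\le\iint e^{Nq^2/4}d\sigma d\tau\le\sqrt2. \tag{9}$$

The last step compares the even moments of $\sqrt Nq$ with Gaussian moments.

*Part (i).* We use an argument of Talagrand [18, Sec. 2.2]. Let $Z_0$ be the integral of $w$ over isolated points. By (8) and (9), $\mathbb EZ_0\to1$ and $\mathbb EZ_0^2\le\sqrt2+o(1)$. The Paley–Zygmund and Markov inequalities give a set $\mathcal A$ of couplings, of probability at least $1/10$, on which:

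- $Z_0\ge1/2$;
- the integral in (8) is at most $e^{-cN/2}$;
- the first double integral in (9) is at most $30$.

On $\mathcal A$ we thus have $N\langle q^2\rangle\le C$. Hence $|\nabla_J\log Z|^2=\beta^2N\langle f(q)\rangle\le C$ there. By convexity of $\log Z$, for every $J$,

$$\log(Z(J)/\mathbb EZ)\ge-\log2-C\operatorname{dist}(J,\mathcal A).$$

Gaussian concentration of the distance proves (i).

*Pairwise overlaps.* By (8) and (9),

$$\mathbb P\big(|q(\sigma^1,\sigma^2)|>\delta,\ Z\ge\mathbb EZ/N\big)\le N^2\big(2e^{-cN}+\sqrt2\,e^{-N\delta^2/8}\big).$$

This is $O(N^{-3p_0})$ when the constant in $\delta$ is large. A union bound over pairs, together with (i), proves the first claim of (ii).

*Overlap matrices.* Suppose that the second claim fails while the first holds, and take a smallest violating subset, of size $j\le n$. It satisfies the following event $F_j$: its overlaps $q_{ab}$ are at most $\delta$ in absolute value, its overlap matrix has norm above $2$, and that of its first $j-1$ points has norm at most $2$.

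Let $[u]_\delta$ denote $u$ clipped to $[-\delta,\delta]$. For $j$ given samples, averaging $\prod_aw(\sigma^a)$ over $J$ gives

$$\mathbb P(F_j,\ Z\ge\mathbb EZ/N)\le N^j\,\mathbb E_{\rm unif}\Big[\mathbf 1_{F_j}\exp\Big(\beta^2N\sum_{a<b}f([q_{ab}]_\delta)\Big)\Big]. \tag{10}$$

For independent uniform points and $j=o(N)$, we have $\mathbb P_{\rm unif}(F_j)\le e^{-c_1N}$ with $c_1$ absolute. This follows from the usual bound on the largest singular value of a Gaussian matrix, after normalizing its columns.

To apply Cauchy–Schwarz in (10), we integrate the squared exponential over $\sigma^j,\sigma^{j-1},\dots$ in turn. Suppose that the overlap matrix of $\sigma^1,\dots,\sigma^{b-1}$ has norm at most $2$, and put

$$U(\sigma)=2\beta^2N\sum_{a<b}f([u_a]_\delta),\qquad u_a=q(\sigma,\sigma^a).$$

On $\mathbb B$ we have $\sum_au_a^2\le2$. Since $p_0\ge3$, the derivative of $f([u]_\delta)$ is at most $C\delta|u|$ in absolute value. Hence

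$$|\nabla U|^2\le CN\delta^2\sum_au_a^2\le C\log N.$$

Odd powers of $[u_a]_\delta$ have mean zero, and the even powers in $f$ have degree at least four. So $\int U\,d\sigma\le CN\cdot n\cdot N^{-2}\le C$. Concentration on the sphere now gives $\int e^Ud\sigma\le N^C$.

The right side of (10) is therefore at most $N^{Cj}e^{-c_1N/2}$. There are at most $N^{p_0j}$ subsets of size $j$. The sum over all subsets with $j\le n$ is exponentially small if the constant in $n$ is small. ∎

## Appendix C: Proof of the lower bounds

We prove Theorem 3(a) and then Theorem 1(a).

*The conditional law.* Given $Y$, the density of $J$ is proportional to

$$\exp\Big(-\tfrac12|J|^2+\beta\sum_iJ\cdot\phi(\sigma^i)-k\log Z(J)\Big). \tag{11}$$

Caffarelli's theorem [16] states that a law with density proportional to $e^{-|J|^2/2-U(J)}$, with $U$ convex, is a $1$-Lipschitz image of the standard Gaussian. Since $\log Z$ is convex, given $Y$ we can write $J=\bar J+\Theta(\xi)$, where $\bar J=\mathbb E[J\mid Y]$ and $\Theta$ is as in Appendix A.

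Put $m=\mathbb E[x\mid Y]$ and $q_Y=|m|/\sqrt N$. The Proposition gives

$$\mathbb E\,G_{J-\bar J}(x)/N\le\mathbb EA(q_Y)+o(1). \tag{12}$$

It remains to show that

$$\mathbb E\,G_{\bar J}(x)/N\le\beta\,\mathbb Ef(q_Y)+o(1). \tag{13}$$

Indeed, (12) and (13) add up to $e_N\ge\mathbb EV_T(q_Y)-o(1)$.

*An exact identity.* The gradient of the density (11) integrates to zero, so

$$\bar J=\beta\sum_i\phi(\sigma^i)-k\beta\,\mathbb E[\langle\phi\rangle\mid Y].$$

Let $x'$ be a copy of $x$ given $Y$, conditionally independent of $J$. Let $\tau^1,\tau^2,\dots$ be fresh Gibbs samples for $J$. Then

$$\frac{\mathbb E\,G_{\bar J}(x)}N=\beta\,\mathbb E\sum_{i\le k}\big[f(q(x',\sigma^i))-f(q(x',\tau^i))\big]. \tag{14}$$

Let $\theta=\sqrt{2/n}$. Split $f=f_1+f_2$ with $f_1(u)=f([u]_\theta)$. Then $f_1$ is $f'(\theta)$-Lipschitz, and $|f_2(u)|\le f(|u|)\mathbf 1\{|u|>\theta\}$.

*Small overlaps.* Given $J$, the $\sigma^i$ and $\tau^i$ are independent and identically distributed. Symmetrize with independent signs $\epsilon_i$ and use the contraction principle [19, Theorem 4.12]. The contribution of $f_1$ to (14) is at most

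$$2\beta\,\mathbb E\sup_{y\in\mathbb B}\sum_i\epsilon_if_1(q(y,\sigma^i))\le4\beta f'(\theta)\,\frac{\mathbb E|\sum_i\epsilon_i\sigma^i|}{\sqrt N}\le C\theta^{p_0-1}\sqrt k.$$

This is $o(1)$ by the assumption on $k$.

*Intermediate overlaps.* In bounding the contribution of $f_2$, we may assume that Lemma 1(ii) holds for both families of samples. The complementary event contributes $O(kN^{-p_0})=o(1)$.

For any $y\in\mathbb B$, the squared overlaps of $y$ with any $n$ or fewer samples of one family then sum to at most $2$. As $n\theta^2=2$, fewer than $n$ of the overlaps exceed $\theta$ in absolute value, and the squares of these sum to at most $2$.

Fix $\varepsilon>0$. Since $f(|u|)\le f(1)|u|^3$, overlaps with $\theta<|u|\le\varepsilon$ contribute at most $C\varepsilon$. Also, at most $2/\varepsilon^2$ overlaps in each family have $|u|>\varepsilon$.

*Large overlaps with the fresh samples.* Apply the last statement to $\tau^1,\dots,\tau^{N^{p_0}}$. These are exchangeable given $(J,x')$, so

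$$\mathbb P(|q(x',\tau^1)|>\varepsilon)=O(N^{-p_0}). \tag{15}$$

Their contribution to (14) is therefore $O(kN^{-p_0})=o(1)$.

*Large overlaps with the given samples.* Given $Y$, each $q(x',\sigma^i)$ is an $(L/\sqrt N)$-Lipschitz function of a Gaussian vector, with mean $q(m,\sigma^i)$. All $k$ of them are within $N^{-1/4}$ of their means, except with probability at most $2ke^{-c\sqrt N}$.

Let $I$ be the set of indices with $|q(x',\sigma^i)|>\varepsilon$. Its size is bounded and the pairwise overlaps of the samples are at most $\delta$. Hence $\sum_{i\in I}q(m,\sigma^i)^2\le q_Y^2+o(1)$. Since $f(u)/u^2$ is increasing for $u>0$,

$$\sum_{i\in I}f(|q(x',\sigma^i)|)\le f\Big(\Big[\sum_{i\in I}q(m,\sigma^i)^2\Big]^{1/2}\Big)+o(1)\le f(q_Y)+o(1).$$

Letting $N\to\infty$ and then $\varepsilon\to0$ proves (13), and with it Theorem 3(a).

*Prescribed overlap.* Let $k=1$, and suppose that $q(x,\sigma^1)\to q$ in probability. By (14) and (15), $\mathbb E\,G_{\bar J}(x)/N\to\beta f(q)$. Moreover $q_Y\ge q(m,\sigma^1)$, and $q(m,\sigma^1)\to q$ in probability. Since $A$ is decreasing, the right side of (12) is at most $A(q)+o(1)$. This completes the proof of Theorem 1(a). ∎

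## Appendix D: Reaching the bound

We use the following result [11, Theorems 1 and 2, Corollary 1.8]. Fix $\sigma\in\mathbb S$ and $h>0$. For standard Gaussian $\tilde J$, consider the objective $h\,q(x,\sigma)+G_{\tilde J}(x)/N$ on $\mathbb B$. Let

$$
\mathrm{ALG}(h)=\begin{cases}\sqrt{f'(1)+h^2}&\text{if }f'(1)+h^2\ge f''(1),\\[2pt] r\sqrt{f''(r)}+\int_r^1\sqrt{f''}&\text{otherwise, where }f'(r)+h^2=rf''(r).\end{cases}
$$

For every $\varepsilon'>0$, some $O(1)$-Lipschitz function of $\tilde J$ achieves at least $\mathrm{ALG}(h)-\varepsilon'$, and each such function achieves at most $\mathrm{ALG}(h)+\varepsilon'$. Both statements hold with probability at least $1-e^{-cN}$.

*Proof of Theorem 1(b).* By continuity we may take $q\in(0,1)$. Put $h=q/\chi(q)$. Substitution in (2) gives $\mathrm{ALG}(h)=hq+A(q)$. By (4) and strict concavity, it follows that $\mathrm{ALG}(h)=\max_u[hu+A(u)]$ for every $h>0$, and that $\mathrm{ALG}'(h)=q$ at our value of $h$.

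Given $(J,\sigma)$, set $\tilde J=J-\beta\phi(\sigma)$ and run the above algorithm with field $h$ along $\sigma$. This is a stable algorithm.

Consider the planted law $\mathbb P_{pl}$, under which $\sigma$ is uniform and $\tilde J$ is an independent standard Gaussian. Apply the upper bound at the fields $h\pm\eta$ to the same output $x$. With $\mathbb P_{pl}$-probability at least $1-e^{-cN}$,

$$\pm\eta\,q(x,\sigma)\le\mathrm{ALG}(h\pm\eta)-\mathrm{ALG}(h)+2\varepsilon'.$$

Choose $\eta$ small and then $\varepsilon'\ll\eta$. This makes $q(x,\sigma)$ as close to $q$ as we wish, and gives

$$G_J(x)/N=\beta f(q(x,\sigma))+G_{\tilde J}(x)/N\ge\beta f(q)+A(q)-\varepsilon.$$

The true law of $(J,\sigma)$ has density $\mathbb EZ/Z$ with respect to $\mathbb P_{pl}$. By Lemma 1(i), its failure probability is at most $Ne^{-cN}+Ce^{-c\log^2N}$. Since $\kappa$ has bounded moments, the failure event contributes $o(1)$ to $e_N$. ∎

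## Appendix E: The ground state from many configurations

We show that $\log Z$ is strongly convex in the directions that matter. This is a familiar route to Hamiltonian learning; see [20].

**Lemma 2.** *Let $J\in\mathcal K$ and $0<\beta<\infty$. For large $N$, every polynomial $Q$ of degree at most $P$ and every $y\in\mathbb S$ satisfy*

$$|Q(y)-\langle Q\rangle|^2\le CN^P\big(\langle Q^2\rangle-\langle Q\rangle^2\big).$$

*Proof.* Rescale to the unit sphere, and call the Gibbs measure $\mu$. We may assume $\langle Q\rangle=0$ and $\langle Q^2\rangle=1$. Since $|G_J|\le CN$, there is $\eta>0$ such that every ball of radius $\eta$ has $\mu$-mass at most $1/100$.

For $b$ on the sphere, consider the tangent vector field

$$v_b(x)=(1-b\cdot x)(y-x)-(1-y\cdot x)(b-x).$$

Its flow $S_t$ moves $x$ along the circle through $x$, $b$ and $y$. Its speed is given by

$$|v_b(x)|^2=2(1-y\cdot x)(1-b\cdot x)(1-y\cdot b).$$

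The relative entropy of $(S_t)_*\mu$ with respect to $\mu$ is

$$\big\langle\beta G_J(x)-\beta G_J(S_tx)-\log\operatorname{Jac}S_t(x)\big\rangle.$$

It is smooth in $t$ and attains its minimum value $0$ at $t=0$. Its second derivative is $O(N)$, because $G_J$ has $C^2$ norm $O(N)$ and $\operatorname{div}v_b$ has $C^1$ norm $O(N)$. By Pinsker's inequality, the two measures are within $C\sqrt N|t|$ in total variation.

Take $t=c/\sqrt N$ with $c$ small, and a large constant $R$. By Chebyshev's inequality, for each $b$,

$$\mu\big\{x:\ |Q(S_{jt}x)|\le R\text{ for }j=0,\dots,P\big\}\ge0.9.$$

Now draw $x$ and $b$ independently from $\mu$. With positive probability, this event holds both for $(x,b)$ and with their roles exchanged, and $x,b,y$ are pairwise at least $\eta$ apart.

The circle through these three points has radius at least $\eta/2$. It carries two clusters of $P+1$ points at which $|Q|\le R$. Distances within a cluster are of order $N^{-1/2}$, and the clusters are at least $\eta/2$ apart.

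On this circle $Q$ is a trigonometric polynomial of degree at most $P$ in the angle $\alpha$. Interpolating at $2P+1$ of the points gives

$$Q(\alpha)=\sum_jQ(\alpha_j)\prod_{l\ne j}\frac{\sin((\alpha-\alpha_l)/2)}{\sin((\alpha_j-\alpha_l)/2)}.$$

In each denominator at most $P$ factors are of order $N^{-1/2}$, and the others are of order one. Hence $|Q(y)|\le CN^{P/2}$. ∎

*Proof of Theorem 3(b).* Let $\pi_Y$ be the law (11) conditioned on $J\in\mathcal K$, and let $\hat J\in\mathcal K$ be its mean. The algorithm outputs a maximizer of $G_{\hat J}$ on $\mathbb S$.

Fix $y,y'\in\mathbb S$ and put $\Delta(J)=G_J(y)-G_J(y')$. The second derivative of $k\log Z$ in a direction $v\in\mathbb R^D$ is $k\beta^2$ times the Gibbs variance of $G_v$. By Lemma 2, on $\mathcal K$ it is at least $\lambda\Delta(v)^2$, where $\lambda=ck/N^P$.

So the density of $\pi_Y$ is $e^{-\lambda\Delta(J)^2/2}$ times a log-concave function. By Prékopa's theorem that marginals preserve log-concavity, the law of $\Delta(J)$ has the same form. Caffarelli's theorem in one dimension then gives

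$$\pi_Y\big(|\Delta(J-\hat J)|>\varepsilon N\big)\le2\exp\big(-c\varepsilon^2N\cdot k/N^{P-1}\big).$$

Since $k/N^{P-1}\to\infty$, we can take a union bound over all pairs in an $\varepsilon\sqrt N$-net of $\mathbb S$. The gradient bound on $\mathcal K$ then shows that, with probability tending to one, $G_{J-\hat J}$ has oscillation at most $C\varepsilon N$ on $\mathbb S$.

On this event the energy of the output is within $C\varepsilon N$ of the ground state. The complementary event, including $J\notin\mathcal K$, contributes $o(1)$ to $e_N$ because $\kappa$ has bounded moments. As $\varepsilon$ is arbitrary, the proof is complete. ∎
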